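# Fast additive models: memory, passes, and randomized backfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier-based additive regression fits about $m=n^{1/(2s+1)}$ coefficients per covariate, but stores $m^2$ cross-moments. Backfitting stores about $m$ numbers, but its guarantees require of the order of $\log n$ passes over the data. We determine the trade-off between these two resources, for estimating a best additive approximation of smoothness $s$ from a sample stored in an arbitrary order. With $k$ passes and $B$ bits, the optimal risk is, up to logarithmic factors in the memory,
$$n^{-2s/(2s+1)}+B^{-2s}+B^{-(4s^2+2sk+\lfloor k/2\rfloor)/(4s+1)}.$$
In particular, for integer $s$, exactly $2s+1$ passes are necessary and sufficient to reach the minimax rate with memory nearly linear in $m$. The upper bound comes from a randomized form of backfitting that runs in time $\mathcal O(n\log n)$ and divides the squared error by a factor of order $m$ every two passes. The lower bound holds for all streaming algorithms.

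## 1 Introduction

**Additive models from moments.** Doumèche et al. (2025) train Sobolev, physics-informed, and additive kernel models in time $\mathcal O(n\log n)$ using non-uniform fast Fourier transforms. Their estimators see the sample only through empirical moments, so the order in which it is stored is irrelevant. In dimension one, the covariance matrix is Toeplitz, and $\mathcal O(m)$ moments suffice to fit $\mathcal O(m)$ coefficients. In their additive model, each pair of covariates requires a two-dimensional transform and a table of about $m^2$ moments. These tables can be avoided by reading the data several times. How many passes does this take, and how much must be stored when only $k$ passes are allowed?

**Memory and passes.** Backfitting converges geometrically, with a ratio that depends on the dependence between the covariates (Buja et al., 1989; Mammen et al., 1999). This gives $\mathcal O(\log n)$ passes. Preconditioning by a sketched Hessian (Pilanci & Wainwright, 2016), in the form of a streaming spectral sparsifier of size $m\,\mathrm{polylog}(n)$ (Kapralov et al., 2017), gains a polylogarithmic factor per pass. The resulting number of passes still grows with $n$. Stochastic gradient methods need only one pass (Zhang & Simon, 2022), but their guarantees assume a random order, which excludes data sorted by date or by site.

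On the negative side, quadratic memory bounds are known for one-pass linear regression with unstructured features (Clarkson & Woodruff, 2009; Dagan et al., 2019; Sharan et al., 2019). They do not account for smoothness, for a bounded design density, or for additional passes.

**Contributions.** We find the optimal risk for every fixed number of passes and every memory size, up to a factor $\log^2 n$ in the memory (Proposition 2.1). To our knowledge, it was not known that a bounded number of passes suffices with nearly linear memory, and no multi-pass lower bound was available for this problem.

The algorithm alternates two steps. A sketched Newton step replaces the current error by a random error that is small in every fixed direction. A backfitting step then removes almost all of it. The lower bound hides a product of $k$ random matrices in the design density and shows that each pass can advance through only one factor.

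## 2 Common setting

### 2.1 Additive regression

**General assumptions.** Fix $d\ge2$, $s>1/2$, $\kappa>1$, and $\sigma>0$. We observe $n\ge 2$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ such that:

- (i) $X=(X^{(1)},\dots,X^{(d)})$ has a density $p$ on $[0,1]^d$ with $\kappa^{-1}\le p\le\kappa$;
- (ii) $Y=f^\star(X)+\varepsilon$, where $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$ and $\mathbb E(\varepsilon\mid X^{(\ell)})=0$ for every $\ell$;
- (iii) $f^\star(x)=g_1^\star(x_1)+\dots+g_d^\star(x_d)$, with $\|g^\star_\ell\|_{H^s(0,1)}\le1$.

Assumption (ii) says that $f^\star$ is the best additive approximation of $\mathbb E(Y\mid X)$, which is the target of additive least squares. It is weaker than the condition $\mathbb E(\varepsilon\mid X)=0$ of Doumèche et al. (2025), while the lower bound on $p$ is an additional assumption. Throughout, $c$ and $C$ denote positive constants that depend only on $d,s,\kappa,\sigma$, and the number of passes.

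### 2.2 Estimation with limited memory

**Procedures.** A $(k,B)$-procedure reads the sample $k$ times and keeps a state of $B$ bits. Each new state is an arbitrary measurable function of the previous state, the current observation, the time index, and a random seed. The estimator $\hat f$ is a function of the final state and the seed.

The sample is stored in an order that may depend on its law and on the observations, but not on the seed. The order is the same in every pass. We define
$$\mathcal R_k(n,B)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f^\star\|^2_{L^2(\mathbb P_X)},$$
where the infimum is over $(k,B)$-procedures, and the supremum is over laws satisfying (i)–(iii) and over (possibly random) storage orders.

**Proposition 2.1 (Trade-off between memory and passes).** *Let*
$$\beta_k=\frac{4s^2+2sk+\lfloor k/2\rfloor}{4s+1},\qquad r_k(n,B)=n^{-2s/(2s+1)}+B^{-2s}+B^{-\beta_k}.$$
*For all $k\ge1$ and $B\ge1$,*
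$$c\,r_k(n,B)\le\mathcal R_k(n,B)\le C\,r_k(n,B/\log^2n).$$

This combines Propositions 3.2 and 4.1 below. The first term of $r_k$ is the minimax rate (Stone, 1982, 1985). The second is the cost of writing down the answer (Zhu & Lafferty, 2018). The third is the cost of having only $k$ passes.

**Number of passes.** With $m=n^{1/(2s+1)}$, the memory needed for the minimax rate is $m^{\max(1,\,2s/\beta_k)}$, up to a factor $\log^2n$. If $2s$ is an integer, then $\beta_{2s}<2s\le\beta_{2s+1}$. Thus **$2s+1$ passes suffice with nearly linear memory, and $2s$ passes require polynomially more**. The exponents of $m$ are as follows.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|---|
| $s=1$ | $5/3$ | $10/9$ | $1$ | $1$ | $1$ |
| $s=2$ | $9/5$ | $36/25$ | $36/29$ | $18/17$ | $1$ |

## 3 Randomized backfitting

### 3.1 Normal equations

**Approximation spaces.** For $\mu$ a power of two, let $V_\mu\subset L^2(0,1)$ be either of the following:

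- the real trigonometric polynomials of period $4$ and degree at most $\mu$, as in Doumèche et al. (2025);
- the piecewise polynomials of degree less than $\lceil s\rceil$ on $\mu$ equal intervals.

Both families are nested and contain the constants. The products of two elements of $V_\mu$ span a space of dimension $\mathcal O(\mu)$. Moreover,
$$\inf_{h\in V_\mu}\|g-h\|_{L^2}\le C\mu^{-s}\|g\|_{H^s},\qquad \|h\|_\infty\le C\mu\|h\|_{L^2}\quad(h\in V_\mu).\tag{1}$$
In the trigonometric case, the second bound follows from Videnskii's inequality $\|h'\|_\infty\le C\mu^2\|h\|_\infty$ on $[0,1]$ (Borwein & Erdélyi, 1995, Section 5.1).

Fix an integer budget $K\le n^{(4s+1)/(2s+1)^2}$. Let $m_0\le m_1\le m$ be the largest powers of two not exceeding, respectively,
$$K^{2s/(4s+1)},\qquad K^{(2s+1)/(4s+1)},\qquad \min(K,n^{1/(2s+1)}).$$
Then $m_0m_1\asymp K$, and
$$m_0^{-2s}\asymp K^{-\beta_0},\qquad m_1^{-2s}\asymp \frac{m_1}{K}K^{-\beta_0}\asymp K^{-\beta_1},\qquad \frac{K^{-\beta_1}}{m_1}\asymp K^{-\beta_2},\qquad \beta_{k+2}=\beta_k+1.\tag{2}$$

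**Covariance matrix.** Let $\phi$ be an orthonormal basis of $V_m$. Write $\varphi(x)=(\phi(x_1),\dots,\phi(x_d))$ and $f_\theta=\langle\varphi,\theta\rangle$. The dimension of $\theta=(\theta_1,\dots,\theta_d)$ is at most $C_0K$, for a constant $C_0\ge1$. Set
$$A=\frac1n\sum_{i=1}^n\varphi(X_i)\varphi(X_i)^\top+U,\qquad b=\frac1n\sum_{i=1}^nY_i\varphi(X_i),\qquad\hat\theta=A^{-1}b,$$
where $\theta^\top U\theta=\sum_{\ell\ge2}(\int_0^1\langle\phi,\theta_\ell\rangle)^2$. The matrix $U$ assigns the intercept to the first component without changing the least-squares fit.

Split $A=D+W$, where $D$ consists of the $d$ diagonal blocks and $W$ of the pairwise tables. The matrix $D$ is determined by $\mathcal O(m)$ moments. For a given $\theta$, one pass computes the residual $b-A\theta$ with $\mathcal O(m)$ counters. We show in Appendix A.2 that, with probability at least $1-C/n$,
$$\alpha I\preceq A\preceq\Gamma I,\qquad\|W\|_F\le\Gamma,\tag{3}$$
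for constants $\alpha,\Gamma>0$. The Frobenius bound reflects the fact that the pairwise densities are square integrable.

For $\mu\le m$, let $P_\mu$ be the orthogonal projection onto the coefficients of $V_\mu^d$. We write $A_\mu^{-1}\rho$ for the solution $z\in\operatorname{range}P_\mu$ of $P_\mu(\rho-Az)=0$, and set $\hat\theta_\mu=A_\mu^{-1}b$.

### 3.2 A two-pass cycle

**Weak norm.** Let $\mathbb E'$ denote expectation over the seed, with the sample fixed. For a random vector $e$, define $\|e\|_w^2=\sup_{\|y\|=1}\mathbb E'\langle y,e\rangle^2$. Summing over the rows of a deterministic matrix $M$ gives
$$\mathbb E'\|Me\|^2\le\|M\|_F^2\,\|e\|_w^2.\tag{4}$$
A simultaneous backfitting step multiplies the error by $-D^{-1}W$. By (3) and (4), it converts a bound in the weak norm into a bound in the Euclidean norm. The same averaging effect explains why one backfitting step from an undersmoothed pilot is efficient (Linton, 1997; Horowitz & Mammen, 2004). Here the algorithm generates the required randomness itself, so the effect can be used repeatedly.

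**Sketches.** A CountSketch $\Pi$ with $q$ rows has one nonzero entry in each column: a random sign, placed in a uniformly random row (Charikar et al., 2002). Expanding the square gives
$$\mathbb E'\langle\Pi y,\Pi v\rangle=\langle y,v\rangle,\qquad\operatorname{Var}'\langle\Pi y,\Pi v\rangle\le2\|y\|^2\|v\|^2/q.\tag{5}$$
Following Pagh (2013), we sketch a matrix $M$ by storing $\Pi\operatorname{vec}M$, with $q=K$, and define $\operatorname{vec}\widetilde M=\Pi^\top\Pi\operatorname{vec}M$. Then
$$\mathbb E'\widetilde M=M,\qquad\mathbb E'\langle y,(\widetilde M-M)z\rangle^2\le2\|M\|_F^2\|y\|^2\|z\|^2/K.\tag{6}$$

**Sketched solver.** Let $\gamma=\alpha/(8C_0\Gamma^2)$ and $J=\lceil(\gamma\alpha)^{-1}\log K\rceil$. Given independent sketches $\widetilde W_1,\dots,\widetilde W_J$, define $\mathsf S_\mu\rho=z_J$, where
$$z_0=0,\qquad z_t=z_{t-1}+\gamma P_\mu\big(\rho-(D+\widetilde W_t)z_{t-1}\big).$$
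This does not require a pass over the data. Every call to the solver uses its own sketches. A *cycle* started at $\theta$ consists of two updates, each costing one pass:
$$\theta'=\theta+\mathsf S_m(b-A\theta),\qquad\theta''=\theta'+D^{-1}(b-A\theta').\tag{7}$$

**Proposition 3.1 (Two-pass contraction).** *Assume (3), and let $\rho$ and $\theta$ be independent of the sketches used by the solver. Then*
$$\|\mathsf S_\mu\rho-A_\mu^{-1}\rho\|_w^2\le\frac CK\,\mathbb E'\|\rho\|^2\qquad\text{and}\qquad\mathbb E'\|\theta''-\hat\theta\|^2\le\frac CK\,\mathbb E'\|\theta-\hat\theta\|^2.$$

The dependence between the covariates enters only through constants. Even with $K\asymp m$, each cycle gains a factor of order $m$.

### 3.3 The estimator

**First pass.** Let $\Pi$ be a CountSketch with $m_1$ rows. The first pass records $b$, $D$, the two matrices $P_{m_1}AP_{m_0}$ and $\Pi AP_{m_0}$, a sketch of $\Pi W$, and all the sketches of $W$ needed later. The two matrices have $\mathcal O(K)$ entries when written in bases of the coarse spaces. All hash functions are independent. We then compute
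$$\theta^{(0)}=\hat\theta_{m_0},\qquad\theta^{(1)}=\theta^{(0)}+\mathsf S_{m_1}P_{m_1}(b-A\theta^{(0)}).$$

**Later passes.** Run $\lfloor k/2\rfloor$ cycles from $\theta^{(1)}$. When $k$ is odd, this makes $k$ passes in total. When $k$ is even, we save one pass by replacing the first residual $b-A\theta^{(1)}$ with
$$\tilde\rho=\Pi^\top\Big(\Pi b-\Pi A\theta^{(0)}-\big(\Pi D+\widetilde{\Pi W}\big)(\theta^{(1)}-\theta^{(0)})\Big),\tag{8}$$
which is available after the first pass. The estimator $\hat f$ is the last iterate $f_\theta$, clipped at the bound on $\|f^\star\|_\infty$ implied by (iii).

**Proposition 3.2 (Randomized backfitting).** *This procedure makes $k$ passes and stores $\mathcal O(K\log n)$ numbers of $\mathcal O(\log n)$ bits each. Its output does not depend on the storage order. Under Assumptions (i)–(iii),*
$$\mathbb E\|\hat f-f^\star\|_{L^2(\mathbb P_X)}^2\le C\,r_k(n,K).$$

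The largest budget $K$ allowed in Section 3.1 already gives the minimax rate, so that restriction is harmless.

**Complexity.** With piecewise polynomials in their local bases, each observation updates $\mathcal O(\log n)$ counters in the first pass and $\mathcal O(1)$ counters afterwards. Four-wise independent hash functions suffice for (5), so the entries of $\widetilde W_t$ can be generated when needed. A call to the solver costs $\mathcal O(m^2\log n)$ operations, and $\theta^{(0)}$ costs $\mathcal O(m_0^3)$. Both costs are $\mathcal O(n)$. The total time is therefore $\mathcal O(n\log n)$, as for the method of Doumèche et al. (2025).

## 4 Lower bound

**Proposition 4.1 (Lower bound).** *For all $k\ge1$ and $B\ge1$, one has $\mathcal R_k(n,B)\ge c\,r_k(n,B)$.*

**A chain of sites.** In the hard instance, the data come from $k+1$ sites and are sorted by site. The responses at site $0$ encode a random vector $\xi_0$. The design density at site $j\ge1$ encodes a random matrix $G_j$ with about $B$ entries. These matrices connect groups of basis functions that alternate between the first two covariates. The normal equations are then block tridiagonal, and the last block of coefficients of $f^\star$ is nearly proportional to $G_k\cdots G_1\xi_0$.

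The sites are read in the order $k,\dots,0$. During pass $j$, the procedure therefore meets $G_j$ before it knows the vector to which $G_j$ must be applied, and it has too little memory to keep $G_j$ accurately.

This ordering is borrowed from pointer chasing (Nisan & Wigderson, 1993; Guha & McGregor, 2008). Tridiagonal chains are standard in lower bounds for optimization (e.g., Arjevani & Shamir, 2015), and Langberg et al. (2019) propagate entropy through matrix products over $\mathbb F_2$. We need a real-valued argument that loses only a constant factor of accuracy per matrix. This is Lemma A.1.

## Conclusion

For integer smoothness $s$, additive regression on arbitrarily ordered data can dispense with the pairwise tables after $2s+1$ passes, and no sooner. Before that point, Proposition 2.1 gives the exact exponent of the memory required.

The upper bound covers exactly additive regression functions. The lower bound uses laws for which $\mathbb E(Y\mid X)$ is not additive. It applies to every method that reproduces the additive least-squares fit to statistical accuracy under (i)–(iii), but a method that relies on exact additivity may need fewer passes. We have not optimized the logarithmic factors or the dependence on $d$, and we report no experiments.

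## A Proofs

### A.1 Proof of Proposition 3.1

**Solver.** By conditioning, we may assume that $\rho$ is deterministic. Let $z^\star=A_\mu^{-1}\rho$ and $e_t=z_t-z^\star$. Then
$$e_t=(P_\mu-\gamma P_\mu AP_\mu)e_{t-1}-\gamma P_\mu(\widetilde W_t-W)z_{t-1}.$$
Since $\gamma\le1/\Gamma$, the first matrix has norm at most $1-\gamma\alpha$. Given the past, the second term is centered. By (6), its variance in any unit direction is at most $2\gamma^2\Gamma^2\|z_{t-1}\|^2/K$. Using $2C_0\gamma^2\Gamma^2=\gamma\alpha/4$ and the bound $C_0K$ on the dimension, we obtain
$$\begin{aligned}\mathbb E'\|e_t\|^2&\le(1-\gamma\alpha)\,\mathbb E'\|e_{t-1}\|^2+\frac{\gamma\alpha}4\,\mathbb E'\|z_{t-1}\|^2,\\ \|e_t\|_w^2&\le(1-\gamma\alpha)\,\|e_{t-1}\|_w^2+\frac{\gamma\alpha}{4K}\,\mathbb E'\|z_{t-1}\|^2.\end{aligned}$$
By induction, the first inequality gives $\mathbb E'\|e_t\|^2\le\|z^\star\|^2$ and $\mathbb E'\|z_t\|^2\le4\|z^\star\|^2$ for all $t$. The second then gives
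$$\|e_J\|_w^2\le\big(e^{-\gamma\alpha J}+K^{-1}\big)\|z^\star\|^2\le\frac{2\|\rho\|^2}{\alpha^2K}.$$

**Cycle.** Take $\rho=A(\hat\theta-\theta)$ and $\mu=m$. The preceding bound shows that $\|\theta'-\hat\theta\|_w^2\le CK^{-1}\mathbb E'\|\theta-\hat\theta\|^2$. Moreover,
$$\theta''-\hat\theta=-D^{-1}W(\theta'-\hat\theta).$$
Since $D\succeq\alpha I$, inequality (4) yields
$$\mathbb E'\|\theta''-\hat\theta\|^2\le(\Gamma/\alpha)^2\,\|\theta'-\hat\theta\|_w^2,\tag{9}$$
which completes the proof. ∎

### A.2 Proof of Proposition 3.2

**Design event.** Let $g_\ell=\langle\phi,\theta_\ell\rangle$ and $c_\ell=\int_0^1g_\ell$. By (i),
$$\theta^\top(\mathbb EA)\theta\ \asymp\ \sum_\ell\|g_\ell-c_\ell\|_{L^2}^2+\Big(\sum_\ell c_\ell\Big)^2+\sum_{\ell\ge2}c_\ell^2\ \asymp\ \|\theta\|^2.$$
Bessel's inequality, applied to the pairwise densities, gives $\|\mathbb EW\|_F^2\le d^2\kappa$.

We use the matrix Bernstein inequality in the following form (Tropp, 2015, Chapter 6). Suppose that $Z$ is a random $q_1\times q_2$ matrix, and that $\|Z\|$, $\|\mathbb EZZ^\top\|$, and $\|\mathbb EZ^\top Z\|$ are at most $R$. For $t\le 1$, the average of $n$ independent copies deviates from $\mathbb EZ$ by more than $t$ with probability at most $(q_1+q_2)e^{-cnt^2/R}$.

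By (1), $\|\varphi\|^2\le Cm^2$, so this applies to $Z=\varphi(X)\varphi(X)^\top$ with $R=Cm^2$. It also applies to each off-diagonal block written as a column vector, because
$$\mathbb E\big(\|\phi(X^{(\ell)})\|^2\|\phi(X^{(\ell')})\|^2\big)\le\kappa(\dim V_m)^2\qquad(\ell\ne\ell').$$
For suitable $\alpha$ and $\Gamma$, the event $\mathcal E$ on which (3) holds therefore satisfies
$$\mathbb P(\mathcal E^c)\le Cm^2e^{-cn/m^2}\le C/n,$$
where we used $s>1/2$. Because $\hat f$ is clipped, $\mathcal E^c$ contributes $\mathcal O(1/n)$ to the risk. We write $\mathbb E_{\mathcal E}(\cdot)=\mathbb E(\mathbf 1_{\mathcal E}\,\cdot)$.

**Least squares.** Let $\bar\theta_\mu$ minimize $\mathbb E(Y-f_\theta(X))^2+\theta^\top U\theta$ over $\operatorname{range}P_\mu$. Constants can be moved to the first component, so $U\bar\theta_\mu=0$. By (ii), $f_{\bar\theta_\mu}$ is the $L^2(\mathbb P_X)$-projection of $f^\star$ onto the additive functions with components in $V_\mu$. Hence, by (1),
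$$\|f_{\bar\theta_\mu}-f^\star\|_{L^2(\mathbb P_X)}^2\le C\mu^{-2s},\qquad\|\bar\theta_\mu-\bar\theta_m\|^2\le C\mu^{-2s}.$$

Next, $\hat\theta_\mu-\bar\theta_\mu=A_\mu^{-1}P_\mu(b-A\bar\theta_\mu)$. The vector $P_\mu(b-A\bar\theta_\mu)$ is the average of $n$ independent centered copies of $(Y-f_{\bar\theta_\mu}(X))P_\mu\varphi(X)$. Since $\mathbb E\|P_\mu\varphi(X)\|^2\le C\mu$ and $\|P_\mu\varphi\|^2\le C\mu^2$, each copy has second moment at most $C(\mu+\mu^{2-2s})\le C\mu$. As $m/n\le m^{-2s}$, we conclude that
$$\mathbb E_{\mathcal E}\|\hat\theta_\mu-\hat\theta\|^2\le C\mu^{-2s},\qquad\mathbb E_{\mathcal E}\|f_{\hat\theta}-f^\star\|_{L^2(\mathbb P_X)}^2\le Cm^{-2s}.\tag{10}$$
Now $m^{-2s}\le C(n^{-2s/(2s+1)}+K^{-2s})$. It remains to prove that the last iterate $\theta$ satisfies $\mathbb E_{\mathcal E}\|\theta-\hat\theta\|^2\le CK^{-\beta_k}$.

**Odd number of passes.** With an exact solver, $\theta^{(1)}$ would equal $\hat\theta_{m_1}$. Their difference lies in a fixed space of dimension $\mathcal O(m_1)$. Proposition 3.1 and (4) give
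$$\mathbb E'\|\theta^{(1)}-\hat\theta_{m_1}\|^2\le C\,\frac{m_1}K\,\|\hat\theta_{m_0}-\hat\theta\|^2.$$
By (2) and (10), $\mathbb E_{\mathcal E}\|\theta^{(1)}-\hat\theta\|^2\le CK^{-\beta_1}$. Each cycle multiplies this bound by $C/K$, which proves the claim for odd $k$.

**Even number of passes.** Let $\rho=b-A\theta^{(1)}$ and $v=\theta^{(1)}-\theta^{(0)}$. These vectors are independent of the two hash functions in (8), and
$$\tilde\rho-\rho=(\Pi^\top\Pi-I)\rho-\Pi^\top\big(\widetilde{\Pi W}-\Pi W\big)v.$$
By (5), $\mathbb E'\|\Pi y\|^4\le3\|y\|^4$. Applying the Cauchy–Schwarz inequality to each column of $W$, we deduce that $\mathbb E'(\|\Pi y\|^2\|\Pi W\|_F^2)\le3\|y\|^2\Gamma^2$. Using (5) for the first term, and (6) conditionally on $\Pi$ for the second, we obtain
$$\|\tilde\rho-\rho\|_w^2\le C\nu,\qquad\text{where}\quad\nu=\frac{\mathbb E'\|\rho\|^2}{m_1}+\frac{\mathbb E'\|v\|^2}K.$$
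In particular, $\mathbb E'\|\tilde\rho\|^2\le CK\nu$ by (4).

The vector $\theta'=\theta^{(1)}+\mathsf S_m\tilde\rho$ satisfies
$$\theta'-\hat\theta=(\mathsf S_m\tilde\rho-A^{-1}\tilde\rho)+A^{-1}(\tilde\rho-\rho).$$
Thus $\|\theta'-\hat\theta\|_w^2\le C\nu$ by Proposition 3.1. By (9) and (2), after the second pass,
$$\mathbb E_{\mathcal E}\|\theta''-\hat\theta\|^2\le C\,\mathbb E_{\mathcal E}\nu\le C\Big(\frac{K^{-\beta_1}}{m_1}+\frac{K^{-\beta_0}}K\Big)\le CK^{-\beta_2}.$$
The remaining cycles prove the claim for even $k$.

**Finite precision.** Truncate the responses at $\pm n$, which changes the sample with probability $\mathcal O(1/n)$. Represent $D$ by moments in an orthonormal basis of the span of products of elements of $V_m$. For a large constant $q$, round each observation's contribution to these moments, to $b$, and to the entries of $W$ to a multiple of $n^{-q}$.

This perturbs $(D,W,b)$ by at most $Cn^{C-q}$, so (3) and (10) persist with adjusted constants. The stored sketches are exact sketches of the perturbed matrices, and the preceding proof applies to them.

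Round the other stored quantities in the same way. These errors perturb only a bounded number of iterates and right-hand sides, and each is independent of the solver sketches used afterwards. The solver is linear, and $\mathbb E'\|\mathsf S_\mu\rho\|^2\le C\,\mathbb E'\|\rho\|^2$ by Proposition 3.1 and (4). For $q$ large enough, these errors therefore add $\mathcal O(1/n)$ to the risk.

Finally, all stored numbers have second moments polynomial in $n$ on $\mathcal E$. With $C\log n$ bits each, they overflow with probability $\mathcal O(1/n)$. In that case, or if a linear system is singular, the procedure returns $0$. ∎

### A.3 Proof of Proposition 4.1

We write $h$ for differential entropy. We use Gibbs' inequality $h(Z)\le-\mathbb E\log\pi(Z)$, valid for any density $\pi$, together with its conditional version. For $Z\in\mathbb R^q$ and any function $\hat Z$ of a random variable $T$, Gaussian choices of $\pi$ give
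$$h(Z\mid T)\le\frac q2\log2\pi+\frac12\mathbb E\|Z\|^2,\qquad h(Z\mid T)\le\frac q2\log\frac{2\pi e\,\mathbb E\|Z-\hat Z\|^2}q.\tag{11}$$

**Lemma A.1 (Entropy of a matrix–vector product).** *Let $q$ be a multiple of $8$. Let $G\in\mathbb R^{q'\times q}$ and $\xi\in\mathbb R^q$ be bounded, and independent given a finitely valued random variable $T$. Assume that*
$$\mathbb E\|G\|_F^2\le qq',\quad\mathbb E\|\xi\|^2\le q,\quad h(G\mid T)\ge-uqq',\quad h(\xi\mid T)\ge-vq.$$
*Then $h(G\xi/\sqrt q\mid\xi,T)\ge-(2u+4v+10)\,q'$.*

*Proof.* Given $T$, draw $t=q/2$ independent copies $\xi^1,\dots,\xi^t$ of $\xi$, independently of $G$. Let $\Xi$ be the matrix with these columns. Define $\delta_i(y)=q^{-1/2}\operatorname{dist}(y,\operatorname{span}(\xi^1,\dots,\xi^{i-1}))$.

If $y$ is standard Gaussian, then $q\delta_i(y)^2$ is chi-squared with $r>q/2$ degrees of freedom. Hence
$$\mathbb E_y\,\delta_i(y)^{-q/4}=\prod_{l=1}^{q/8}\frac q{r-2l}\le4^{q/8}.$$
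Apply Gibbs' inequality with $\pi(y)\propto\delta_i(y)^{-q/4}e^{-\|y\|^2/2}$. Since $\frac18\log4+\frac12\log2\pi+\frac12<2$,
$$-vq\le h(\xi^i\mid T,\xi^1,\dots,\xi^{i-1})\le2q+\frac q4\,\mathbb E\log\delta_i(\xi^i).$$
Thus $\mathbb E\log\delta_i(\xi^i)\ge-4(v+2)$.

Write $\Xi/\sqrt q=QR$ by Gram–Schmidt, so that $\det R=\prod_i\delta_i(\xi^i)$. Complete $Q$ to an orthogonal matrix $(Q\mid Q')$ depending only on $\Xi$. By (11), $h(GQ'\mid\Xi,T)\le qq'$. By rotation invariance and subadditivity of entropy,
$$h(GQ\mid\Xi,T)\ge h(G\mid T)-qq'\ge-(u+1)qq'.$$
Multiplying each of the $q'$ rows of $GQ$ by $R$ adds $q'\,\mathbb E\log\det R$ to this entropy. Using subadditivity over the columns,
$$t\,h(G\xi/\sqrt q\mid\xi,T)\ge h(G\Xi/\sqrt q\mid\Xi,T)\ge-(u+1)qq'-4(v+2)tq'.$$
Dividing by $t$ proves the lemma. ∎

We first prove that $\mathcal R_k(n,B)\ge cB^{-\beta_k}$ when $\beta_k<2s$. In that case $k<2s+1$, and hence $\lfloor k/2\rfloor<2s$. Since $\mathcal R_k$ is nonincreasing in $B$, we may assume that $B$ is large.

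**Basis functions.** Let $L_0\le L_1$ be the smallest multiples of $8$ exceeding $B^{2s/(4s+1)}$ and $B^{(2s+1)/(4s+1)}$, respectively. Set $L_{j+2}=L_j$. Then
$$L_{j-1}L_j=L_0L_1\ge B,\qquad L_0^{s+1/2}\asymp L_1^s.$$

For $0\le j\le k$, divide $[\frac j{k+1},\frac{j+1}{k+1}]$ into $L_j$ equal intervals. In each interval, place a rescaled copy of a fixed smooth, compactly supported function with integral zero, normalized in $L^2$. Let $\psi_j(x)\in\mathbb R^{L_j}$ list these functions, evaluated at $x_1$ if $j$ is even and at $x_2$ if $j$ is odd. Together they form an orthonormal family in $L^2([0,1]^d)$.

At any point, at most one entry of $\psi_j$ is nonzero, and it is at most $C\sqrt{L_j}$ in absolute value. Moreover,
$$\|\langle\psi_j,y\rangle\|_{H^s}\le CL_j^s\|y\|,\tag{12}$$
by scaling when $s$ is an integer and by interpolation otherwise.

**The laws.** Let $\xi_0\in\mathbb R^{L_0}$ and $G_j\in\mathbb R^{L_j\times L_{j-1}}$, for $1\le j\le k$, have independent entries, uniform on $[-1,1]$. Define $\xi_j=G_j\xi_{j-1}/\sqrt{L_{j-1}}$, so that $\mathbb E\|\xi_j\|^2\le L_j$. For small constants $\tau,\eta>0$, put
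$$W_j=\frac{\tau G_j}{\sqrt{L_0L_1}},\qquad a=\eta L_0^{-s},\qquad b_0=\frac{a\,\xi_0}{\sqrt{L_0}}.$$
Each observation comes from a site chosen uniformly in $\{0,\dots,k\}$:

- at site $0$, $X$ is uniform and $Y=(k+1)\langle\psi_0(X),b_0\rangle$;
- at site $j\ge1$, $X$ has density $1+(k+1)\psi_j^\top W_j\psi_{j-1}$ and $Y=0$.

For $\tau$ small, all these densities lie in $[\kappa^{-1},\kappa]$. Their one-dimensional marginals are uniform. The overall design density is $1+\sum_{j\ge 1}\psi_j^\top W_j\psi_{j-1}$, so (i) holds. We store the sample by decreasing site number, keeping the original order within each site.

**The target.** In this proof, $W$ denotes the symmetric block matrix with blocks $W_j$ in position $(j,j-1)$, $W_j^\top$ in position $(j-1,j)$, and zero elsewhere. Let $b=(b_0,0,\dots,0)$, so that $\|b\|\le a$.

A $q'\times q$ matrix with independent centered entries in $[-1,1]$ has expected operator norm at most $C(\sqrt q+\sqrt{q'})$ (Vershynin, 2018, Theorem 4.4.5). Hence the event $\mathcal G=\{\|W\|\le CL_0^{-1/2}\}$ has probability at least $1/2$. On $\mathcal G$, we have $\|W\|\le1/2$ for large $B$, and we set
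$$\theta=(\theta_0,\dots,\theta_k)=(I+W)^{-1}b,\qquad f^\star=\sum_{j=0}^k\langle\psi_j,\theta_j\rangle.$$
By orthonormality and the zero integrals of the $\psi_j$,
$$\mathbb E\big(Y-f^\star(X)\mid X^{(1)}\big)=\sum_{j\text{ even}}\big\langle\psi_j(X),(b-\theta-W\theta)_j\big\rangle=0.$$
The same computation with odd $j$ applies to $X^{(2)}$. The other covariates are independent of $(X^{(1)},X^{(2)},Y)$.

Next, $\|\theta_j\|\le2\eta L_0^{-s}$ for even $j$. For odd $j$,
$$\|\theta_j\|\le\|\theta-b\|\le2a\|W\|\le C\eta L_1^{-s}.$$
By (12), the components of $f^\star$ have $H^s$ norm at most $C\eta$, and $|Y|+\|f^\star\|_\infty\le C\eta$. For $\eta$ small, Assumptions (ii) and (iii) therefore hold on $\mathcal G$.

In the series $\theta=\sum_{i\ge0}(-W)^ib$, the first term to reach block $k$ is $i=k$. Thus
$$\theta_k=(-1)^ka_k\frac{\xi_k}{\sqrt{L_k}}+\zeta,\qquad a_k^2=\frac{a^2\tau^{2k}}{L_0\cdots L_{k-1}}\asymp B^{-\beta_k},\tag{13}$$
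where $\|\zeta\|\le2a\|W\|^{k+1}$. On $\mathcal G$, this remainder is negligible:
$$\frac{\|\zeta\|^2}{a_k^2}\le\frac C{L_0}\Big(\frac{L_1}{L_0}\Big)^{\lfloor k/2\rfloor}\le CB^{(\lfloor k/2\rfloor-2s)/(4s+1)}\xrightarrow[B\to\infty]{}0.\tag{14}$$

**One matrix per pass.** Fix a $(k,B)$-procedure. Condition on its seed and on the number of observations at each site. These are independent of $(\xi_0,G_1,\dots,G_k)$. We do not condition on $\mathcal G$ at this stage.

Let $Z_j$ consist of the parameter of site $j$ (that is, $\xi_0$ or $G_j$) and its observations. The variables $Z_0,\dots,Z_k$ are independent. Record the state each time the procedure finishes reading a site. The full transcript has $k(k+1)B$ bits.

Each recorded state depends only on the previous one and on a single $Z_j$. Fixing a prefix of the transcript therefore restricts $(Z_0,\dots,Z_k)$ to a product set. In particular, the $Z_j$ remain independent given any prefix.

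For $j<k$, let $T_j$ be the prefix ending just before site $j$ is read in pass $j+1$. Let $T_k$ be the full transcript. We claim that
$$h(\xi_j\mid T_j)\ge-CL_j,\qquad0\le j\le k.\tag{15}$$

For $j=0$, this holds because $\xi_0$ is independent of $T_0$. For $j\ge1$, site $j$ is not read between the end of $T_{j-1}$ and the end of $T_j$. Hence $T_j$ is a function of $T_{j-1}$ and $(Z_i)_{i\ne j}$. The vector $\xi_{j-1}$ is also a function of $(Z_i)_{i\ne j}$, and these variables are independent of $G_j$ given $T_{j-1}$. Consequently,
$$h(\xi_j\mid T_j)\ge h\big(\xi_j\mid T_{j-1},(Z_i)_{i\ne j}\big)=h\big(G_j\xi_{j-1}/\sqrt{L_{j-1}}\mid\xi_{j-1},T_{j-1}\big).$$
Since $B\le L_0L_1$, we also have
$$h(G_j\mid T_{j-1})\ge h(G_j)-k(k+1)B\log2\ge-k(k+1)L_0L_1.$$
Lemma A.1, with $T=T_{j-1}$, now proves (15) by induction.

**From entropy to risk.** Conditioning additionally on $\mathbf 1_{\mathcal G}$ lowers $h(\xi_k\mid T_k)$ by at most $\log2$. By the first bound in (11), the event $\mathcal G^c$ contributes at most $2L_k$ to the resulting entropy. Since $\mathbb P(\mathcal G)\ge1/2$, inequality (15) for $j=k$ therefore also holds under $\mathbb P(\cdot\mid\mathcal G)$, with a larger constant. The second bound in (11) then gives, for every function $\hat\xi$ of $T_k$,
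$$\mathbb E\big(\|\hat\xi-\xi_k\|^2\mid\mathcal G\big)\ge cL_k.$$

Take $\hat\xi=(-1)^ka_k^{-1}\sqrt{L_k}\int\hat f\,\psi_k$. By (i), Bessel's inequality, and (13),
$$\kappa\,\|\hat f-f^\star\|_{L^2(\mathbb P_X)}^2\ge\Big\|\int\hat f\,\psi_k-\theta_k\Big\|^2\ge\frac{a_k^2}{2L_k}\|\hat\xi-\xi_k\|^2-\|\zeta\|^2.$$
By (14), the average risk given $\mathcal G$ is at least $ca_k^2\ge cB^{-\beta_k}$. This holds for every value of the seed and of the site sizes, and all the laws indexed by $\mathcal G$ satisfy (i)–(iii). Hence $\mathcal R_k(n,B)\ge cB^{-\beta_k}$.

**Remaining terms.** Let $\psi$ be a family of $B$ functions constructed as above, and let $\xi$ be uniform on $[-1,1]^B$. Take $X$ uniform and $Y=f^\star(X)=\eta B^{-s-1/2}\langle\psi(X),\xi\rangle$. This law satisfies (i)–(iii) by (12). Given the seed and the final state, the entropy of $\xi$ is at least $B\log2-B\log2=0$. By (11), $\mathcal R_k(n,B)\ge cB^{-2s}$. This also covers the term $B^{-\beta_k}$ when $\beta_k\ge2s$.

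Finally, $\mathcal R_k(n,B)\ge cn^{-2s/(2s+1)}$ is the classical lower bound for a univariate target with uniform design and Gaussian noise (Stone, 1982), applied to the sample in its original order. Combining the three bounds proves the proposition. ∎
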